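# Near-best approximation by the moving least-square method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moving least-square (MLS) method selects a new function from its hypothesis space at every point. We ask how much larger its $L^2$ approximation error can be than that of one global least-square fit from the same space. For continuous even weights, the ratio is bounded over all distributions and all finite dimensional hypothesis spaces if and only if the normalized translates of the weight are bounded in the Hilbert space of a Mercer kernel. The exponential weight has this property. For the Gaussian and for every compactly supported weight, the worst ratio has exact order $\sqrt d$, where $d$ is the dimension of the hypothesis space. For the usual radial weights in two or more variables, full polynomial spaces already attain this order. The same condition decides whether the total error obeys an oracle inequality whose leading constant is independent of the hypothesis space.

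*Keywords:* Learning theory; Moving least-square method; Approximation error; Mercer kernel; Schur multiplier

## 1. Introduction

The moving least-square method is a standard tool of scattered data approximation and nonparametric regression. Wang, Xiang and Zhou [19] analyzed it as a learning algorithm with a general finite dimensional hypothesis space. They bounded the sample error, treated the approximation error in two special cases, and left the general case open. Here we determine for which weights the approximation error is always within a constant factor of the error of best approximation.

Let $X\subset\mathbb R^n$ be compact and let $\rho$ be a Borel probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. The hypothesis space $\mathcal H$ is a finite dimensional subspace of $C(X)$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, $B_r$ for the ball $\{s\in\mathbb R^n:|s|\le r\}$, and $|B_r|$ for its volume.

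**Definition 1.** A continuous even function $\phi:\mathbb R^n\to[0,1]$ is an *admissible weight* if $\phi\ge c_q>0$ on $B_1$ and the function $\phi^*(u)=\sup_{|s|\le1}\phi(u+s)$ is integrable.

All weights below are admissible. Given $\sigma>0$ and an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, the MLS estimator $f_{\mathbf z}(x)$ is the value at $x$ of a minimizer over $h\in\mathcal H$ of $\sum_i\phi\big(\frac{x-x_i}{\sigma}\big)(h(x_i)-y_i)^2$. Its population version, introduced in [19], is

$$f_{\mathcal H}(x)=f_{\mathcal H,\sigma,x}(x),\qquad f_{\mathcal H,\sigma,x}=\arg\min_{h\in\mathcal H}\int_X\phi\Big(\frac{x-u}{\sigma}\Big)\big(h(u)-f_\rho(u)\big)^2d\rho_X(u).\tag{1.1}$$

The *approximation error* is $\|f_{\mathcal H}-f_\rho\|_\rho$. Ordinary least squares has the error $\min_{h\in\mathcal H}\|h-f_\rho\|_\rho$, and one expects that refitting at every point should not do much worse.

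**Definition 2.** The *loss factor* $\kappa_\phi(d)$ is the smallest constant such that

$$\|f_{\mathcal H}-f_\rho\|_\rho\le\kappa_\phi(d)\min_{h\in\mathcal H}\|h-f_\rho\|_\rho$$

for all $X,M,\rho,\sigma$ and all $\mathcal H$ with $\dim\mathcal H\le d$.

A more demanding benchmark is the integrated error of best local approximation,

$$\mathcal D(\sigma)=\sigma^{-n}\int_{\mathbb R^n}\min_{h\in\mathcal H}\int_X\phi\Big(\frac{t-u}{\sigma}\Big)\big(h(u)-f_\rho(u)\big)^2d\rho_X(u)\,dt.$$

Using the same $h$ for all $t$ gives

$$\mathcal D(\sigma)\le\|\phi\|_{L^1}\min_{h\in\mathcal H}\|h-f_\rho\|_\rho^2.\tag{1.2}$$

Error bounds for MLS in approximation theory [11,13,20], including recent ones [4,8,17], concern a fixed local space, usually the space $\Pi_l$ of polynomials of degree at most $l$. Their constants depend on that space and on the geometry of the sites. Lipman [12] showed that the uniform norm of the MLS operator can grow like the square root of the number of sites. The bounds in learning theory [7,18,19] depend on $\mathcal H$ through a norming condition, and on $\rho_X$ through the condition $L_\tau$, a lower bound for the measure of small balls. Distribution-free consistency is known for local constants [5] and for local polynomials with bounded coefficients [9]. To our knowledge, neither a bound uniform in $\mathcal H$ nor the sharp dependence on $\dim\mathcal H$ has been obtained for any weight.

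The difficulty lies in the pointwise definition (1.1). Each $f_{\mathcal H,\sigma,x}$ is an orthogonal projection, but only one of its values is used, and a weighted $L^2$ norm gives little control over one value. The following condition is exactly what restores control. Recall that a Mercer kernel $K$ is continuous, symmetric and positive semidefinite. We denote its reproducing kernel Hilbert space by $(\mathcal H_K,\|\cdot\|_K)$ and put $K_s=K(s,\cdot)$.

**Definition 3.** The weight $\phi$ satisfies the *Mercer condition* if it is positive everywhere and there is a Mercer kernel $K$ on some ball $B_r$ such that the normalized translates

$$g_u(s)=\phi(u+s)/\phi(u),\qquad s\in B_r,$$

belong to $\mathcal H_K$ and satisfy $\|g_u\|_K\le1$ for all $u\in\mathbb R^n$.

**Remark 1.** The weight $e^{-|u|^\beta}$ satisfies this condition exactly when $0<\beta\le1$. The weight $\min\{1,|u|^{-\beta}\}$ with $\beta>n$ satisfies it exactly when $n\le2$. Thus both decay and smoothness matter. These examples are verified in Section 5.

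We can now state the main results. The first follows from Theorem 4 in Section 3 and the converse proved in Section 5.

**Theorem 1.** *The following statements are equivalent.*

(i) $\sup_d\kappa_\phi(d)<\infty$.

(ii) *$\phi$ satisfies the Mercer condition.*

(iii) *There is a constant $C$, depending only on $\phi$, such that $\|f_{\mathcal H}-f_\rho\|_\rho^2\le C\,\mathcal D(\sigma)$ for all $X,\rho,\mathcal H$ and $\sigma$.*

The weights most often used in practice lie at the opposite extreme.

**Theorem 2.** *Every admissible weight satisfies $\kappa_\phi(d)\le1+\big(n^{n/2}\|\phi^*\|_{L^1}\,d/c_q\big)^{1/2}$. Suppose that for some $w\in\mathbb R^n$ there is no constant $C$ with $\phi(\cdot+w)\le C\phi$. Then*

$$\kappa_\phi(d)\ge\frac{c_q}{5}\sqrt d\qquad\forall d\in\mathbb N.$$

*This applies to the Gaussian and to every compactly supported weight. The lower bound remains true if $\rho_X$ is required to be uniform on a cube and $\mathcal H$ to consist of polynomials.*

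In several variables the same order is attained by $\Pi_l$ itself.

**Theorem 3.** *Let $n\ge2$ and $\phi(u)=\psi(|u|)$, where either $\psi$ is nonincreasing with compact support, or $\psi(t)=e^{-t^\beta}$ with $\beta>1$. Let $\mathcal H=\Pi_l$, $\sigma=1$ and $N=\dim\Pi_{l-2}-3\ge1$. Then there is a measure $\rho$, with $f_\rho$ smooth and $\rho_X$ having a smooth positive density on a cube, such that*

$$\|f_{\mathcal H}-f_\rho\|_\rho>\frac{c_q}{3}\sqrt N\,\|f_\rho\|_\rho.\tag{1.3}$$

The examples in Theorems 2 and 3 satisfy both the condition $L_\tau$ and the norming condition of [19]. None of our upper bounds needs either one.

## 2. Reduction to finite models

Two minimizers in (1.1) agree $\rho_X$-almost everywhere near $x$. By continuity they agree at $x$ whenever $x$ is in the support of $\rho_X$. So $f_{\mathcal H}$ is well defined there, depends linearly on $f_\rho$, and equals $f_\rho$ if $f_\rho\in\mathcal H$. For definiteness and measurability, we always select the minimizer with the shortest coefficient vector in a fixed basis. Replacing $X$ by $X/\sigma$, we may assume $\sigma=1$ in Sections 2–5.

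Lower bounds will be obtained from finite dimensional linear algebra. A *finite model* is a finite list of nodes $(u_i,v_i,y_i)\in\mathbb R^n\times\mathbb R^d\times\mathbb R$, whose locations $u_i$ need not be distinct. Put

$$G(x)=\sum_i\phi(x-u_i)v_iv_i^T,\qquad\theta(x)=G(x)^{-1}\sum_i\phi(x-u_i)y_iv_i,$$

the latter where $G(x)$ is invertible. Let $\kappa^0_\phi(d)\le\kappa_\phi(d)$ be the loss factor restricted to uniform distributions on cubes and spaces consisting of polynomials.

**Lemma 1.** *If $G(u_i)$ is invertible for all $i$ in an index set $I$, then*

$$\sum_{i\in I}\big(v_i^T\theta(u_i)-y_i\big)^2\le\kappa_\phi^0(d)^2\sum_iy_i^2.$$

**Proof.** Let $\rho_X$ be uniform on a cube $X$ whose interior contains all the $u_i$. For $\varepsilon>0$, take continuous functions of unit norm in $L^2(X,du)$ with pairwise disjoint supports $S_i\subset X\cap(u_i+B_\varepsilon)$. Approximate them within $\varepsilon$ in $L^2(X,du)$ by polynomials $\chi_i$, and set

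$$\mathcal H=\Big\{\sum_i(v_i^T\theta)\chi_i:\theta\in\mathbb R^d\Big\},\qquad f_\rho=\sum_iy_i\chi_i.$$

As $\varepsilon\to0$, we have $\int_X\phi(x-u)\chi_j(u)\chi_k(u)\,du\to\delta_{jk}\phi(u_i-u_j)$ uniformly for $x\in S_i$. Hence for $i\in I$ the coefficient vector $\theta_\varepsilon(x)$ of $f_{\mathcal H,1,x}$ tends to $\theta(u_i)$ uniformly on $S_i$.

Now $f_{\mathcal H}(x)-f_\rho(x)=\sum_j(v_j^T\theta_\varepsilon(x)-y_j)\chi_j(x)$ and $\int_{S_i}\chi_j^2\to\delta_{ij}$. Therefore

$$\int_{S_i}(f_{\mathcal H}-f_\rho)^2\,du\to\big(v_i^T\theta(u_i)-y_i\big)^2,\qquad\int_Xf_\rho^2\,du\to\sum_iy_i^2.$$

The lemma follows from $\|f_{\mathcal H}-f_\rho\|_\rho\le\kappa^0_\phi(d)\|f_\rho\|_\rho$. $\square$

## 3. Bounding the MLS approximation error

Under the Mercer condition, the continuity of $K$ allows us to decrease $r$ so that

$$0<r\le1\quad\text{and}\quad\|K_s-K_0\|_K\le\tfrac12\quad\forall s\in B_r.\tag{3.1}$$

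**Theorem 4.** *If $\phi$ satisfies the Mercer condition and (3.1) holds, then for all $X,\rho,\mathcal H$ and $\sigma$,*

$$\|f_{\mathcal H}-f_\rho\|_\rho^2\le\frac{4}{c_q|B_r|}\,\mathcal D(\sigma).$$

The proof produces one square integrable function that dominates the residuals of all fits with nearby centers. For this we need a lemma, which iterates the classical argument that factorized kernels are Schur multipliers (see [15, Chapter 5]).

Let $(\Omega,\nu)$ be a finite measure space and $E$ a set. We say that $k:E\times\Omega\to\mathbb R$ *factorizes with size $\alpha$* if

$$k(s,u)=\sum_ia_i(s)b_i(u),\qquad\sum_ia_i(s)^2\le\alpha^2,\qquad\sum_ib_i(u)^2\le1,$$

with countably many measurable $b_i$. We write $k(s)$ for the operator of multiplication by $k(s,\cdot)$.

**Lemma 2.** *Let $k_1,\dots,k_p$ factorize with sizes $\alpha_1,\dots,\alpha_p$, and let $V_1,\dots,V_p$ be linear contractions of $L^2(\nu)$. For each $f\in L^2(\nu)$ there is a function $F$ with $\|F\|\le\alpha_1\cdots\alpha_p\|f\|$ such that, for every $s\in E$,*

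$$|V_pk_p(s)\cdots V_1k_1(s)f|\le F\qquad\nu\text{-almost everywhere}.$$

**Proof.** We show by induction on $p$ that

$$V_pk_p(s)\cdots V_1k_1(s)f=\sum_jc_j(s)f_j,\qquad\sum_jc_j(s)^2\le(\alpha_1\cdots\alpha_p)^2,\qquad\sum_j\|f_j\|^2\le\|f\|^2,$$

where the $f_j$ do not depend on $s$. Such a series converges absolutely, both in $L^2(\nu)$ and almost everywhere. The case $p=0$ is trivial. Applying one more factor $Vk(s)$ gives $\sum_{i,j}a_i(s)c_j(s)V(b_if_j)$, and

$$\sum_{i,j}\|V(b_if_j)\|^2\le\sum_j\int\sum_ib_i^2f_j^2\,d\nu\le\|f\|^2.$$

This completes the induction. By the Cauchy–Schwarz inequality we may take $F=\alpha_1\cdots\alpha_p(\sum_jf_j^2)^{1/2}$. $\square$

**Proof of Theorem 4.** We may assume that $X$ is the support of $\rho_X$. Since $\phi>0$, the minimizer $f_{\mathcal H,1,x}$ is then unique and depends continuously on $x\in\mathbb R^n$.

Fix $t\in\mathbb R^n$. Let $d\nu(u)=\phi(t-u)\,d\rho_X(u)$, and let $P$ be the orthogonal projection of $L^2(\nu)$ onto $\mathcal H$. For $s\in B_r$,

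$$\phi(t+s-u)=\phi(t-u)\big(1+k(s,u)\big),\qquad k(s,u)=\langle K_s-K_0,g_{t-u}\rangle_K.$$

The map $u\mapsto g_u$ is bounded and pointwise continuous, hence weakly continuous. Expanding in an orthonormal basis of the separable space $\mathcal H_K$, we see that $k$ factorizes with size $1/2$.

Let $e_s=f_\rho-f_{\mathcal H,1,t+s}$. The normal equations read $P(I+k(s))e_s=0$, and in particular $Pe_0=0$. Since $e_s-e_0\in\mathcal H$,

$$e_s-e_0=Pe_s=-Pk(s)e_s,\qquad\text{so}\qquad e_s=\sum_{p\ge0}\big(-Pk(s)\big)^pe_0.$$

Apply Lemma 2 to each term and add the majorants. We obtain $F$ with $\|F\|_{L^2(\nu)}\le2\|e_0\|_{L^2(\nu)}$ and $|e_s|\le F$ almost everywhere for each $s$. As $e_s(u)$ is continuous in $s$, a single null set serves for all $s\in B_r$.

We may therefore take $s=x-t$ and evaluate at $x$. This gives $|f_\rho(x)-f_{\mathcal H}(x)|\le F(x)$ for $\rho_X$-almost every $x\in t+B_r$. On this set $\phi(t-x)\ge c_q$, so

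$$c_q\int_{t+B_r}(f_{\mathcal H}-f_\rho)^2d\rho_X\le4\min_{h\in\mathcal H}\int_X\phi(t-u)\big(h(u)-f_\rho(u)\big)^2d\rho_X(u).$$

Integration over $t\in\mathbb R^n$ proves the theorem. $\square$

For a general weight we combine the covering argument used for local constants [5] with the usual bound on leverages.

**Proposition 1.** *If $\dim\mathcal H\le d$, then $\|f_{\mathcal H}\|_\rho^2\le n^{n/2}c_q^{-1}\|\phi^*\|_{L^1}\,d\,\|f_\rho\|_\rho^2$.*

**Proof.** Partition $\mathbb R^n$ into cubes $Q$ of diameter $1$ and volume $n^{-n/2}$. Let $\ell_Q$ be the sum of the squares of an orthonormal basis for the image of $\mathcal H$ in $L^2(Q,\rho_X)$. Then, for almost every $x\in Q$,

$$h(x)^2\le\ell_Q(x)\int_Qh^2d\rho_X\quad\forall h\in\mathcal H,\qquad\text{and}\qquad\int_Q\ell_Q\,d\rho_X\le d.\tag{3.2}$$

Take $h=f_{\mathcal H,1,x}$, which is an orthogonal projection of $f_\rho$ for the weight $\phi(x-\cdot)$. Since $\phi(x-u)\le\phi^*(t-u)$ for $t\in Q$,

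$$f_{\mathcal H}(x)^2\le\frac{\ell_Q(x)}{c_q}\int_X\phi(x-u)f_\rho(u)^2d\rho_X(u)\le\frac{n^{n/2}\ell_Q(x)}{c_q}\int_Q\int_X\phi^*(t-u)f_\rho(u)^2d\rho_X(u)\,dt.$$

Integrate over $x\in Q$ and sum over $Q$. $\square$

## 4. Bounding the loss factor from below

Both lower bounds rest on one mechanism. When the weight falls off abruptly, a distant mass can act as a constraint on one fit and be invisible to a neighboring fit. Such constraints can make many fits copy the same observation.

**Proof of Theorem 2.** The upper bound follows by applying Proposition 1 to $f_\rho-h$ with $h\in\mathcal H$.

For the lower bound, let $\Gamma$ be the set of $s\in\mathbb R^n$ such that $\phi(\cdot+s)\le C\phi$ for some $C$. It is closed under addition, and under negation because $\phi$ is even. So it is a group, and $w\notin\Gamma$.

Put $x_k=kw/L!$ for $k=1,\dots,d$, where $L\ge d$ is so large that $|x_k|\le1$. For $j\ne k$, the vector $w$ is an integer multiple of $x_k-x_j$, so $x_k-x_j\notin\Gamma$. Thus there is a point $u_{jk}$ with

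$$\phi(x_k-u_{jk})>d^2\phi(x_j-u_{jk}).$$

Let $t_{jk}=d/\phi(x_k-u_{jk})$. Denote the standard basis of $\mathbb R^d$ by $\mathbf e_1,\dots,\mathbf e_d$ and its sum by $\mathbf 1$. Consider the finite model with nodes

$$(0,\mathbf 1,1),\qquad(x_k,\mathbf e_k,0),\qquad(u_{jk},\sqrt{t_{jk}}\,\mathbf e_j,0)\quad(j\ne k).$$

Fix $k$. Then $G(x_k)=\phi(x_k)\mathbf 1\mathbf 1^T+\operatorname{diag}(\omega_1,\dots,\omega_d)$, where

$$\omega_j=\phi(x_k-x_j)+\sum_{i\ne j}t_{ji}\phi(x_k-u_{ji}).$$

For $j\ne k$, the term $i=k$ gives $\omega_j\ge d$. For $j=k$, every term of the sum is below $1/d$, so $0<\omega_k\le2$. In particular $G(x_k)$ is invertible. The equations for $\theta=\theta(x_k)$ are $\omega_j\theta_j=\phi(x_k)(1-\mathbf 1^T\theta)$, whence

$$\theta_k=\Big(1+\frac{\omega_k}{\phi(x_k)}+\sum_{j\ne k}\frac{\omega_k}{\omega_j}\Big)^{-1}\ge\Big(3+\frac2{c_q}\Big)^{-1}\ge\frac{c_q}5.$$

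Lemma 1 now yields $\kappa^0_\phi(d)\ge c_q\sqrt d/5$.

Finally, if $\phi(u)=0$ for some $u$, then $-u\notin\Gamma$. If $\phi(u)=e^{-|u|^\beta}$ with $\beta>1$, then $\Gamma=\{0\}$. $\square$

For $\Pi_l$ the constraints have to be placed on algebraic hypersurfaces.

**Proof of Theorem 3.** First we choose the centers. Take distinct unit vectors $w_1,\dots,w_N$. Choose $x_0$ near $0$ and $x_k$ near $w_k/4$, all in $B_{1/2}$, so that evaluations at these $N+1$ points are linearly independent on $\Pi_{l-2}$. This is possible because a nonzero polynomial cannot vanish on an open set. If the points are close enough to the stated positions, there is $0<\eta<1/4$ with $(x_k-x_j)\cdot w_k\ge4\eta$ for $k\ge1$ and $j\ne k$.

For $R\ge1/2$, define the connected open sets

$$U_k(R)=\{x_k+tw:\ |w|=1,\ |w-w_k|<\eta,\ R-\eta<t<R\}.$$

If $u=x_k+tw\in U_k(R)$ and $j\ne k$, then $|u-x_j|\ge(u-x_j)\cdot w\ge t+3\eta$. Hence

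$$\phi(x_k-u)\ge\psi(R),\qquad\phi(x_j-u)\le\psi(R+2\eta)\quad(j\ne k).\tag{4.1}$$

Put $R_0=\sup\{t:\psi(t)>0\}-\eta$ if $\psi$ has compact support, and $R_0=1$ otherwise.

Next we choose the hypersurfaces. Let $L_k$ be a nonzero linear form with $L_k(w_k)=0$, and set

$$h_k(u)=L_k(u)^l-(w_k\cdot u)^{l-1}+q_k(u),\qquad q_k\in\Pi_{l-2}.$$

Since $\dim\Pi_{l-2}=N+3$, we can prescribe the values of $q_k$ at all the $x_j$ and at two suitable points of $U_k(R_0)$. We do so in such a way that $h_k$ takes both signs on $U_k(R_0)$ and

$$h_k(x_0)=h_k(x_k)=1,\qquad h_k(x_j)=0\quad(j\ne0,k).$$

The polynomial $h_k$ also takes both signs on $U_k(R)$ for all large $R$. Indeed, $h_k(x_k+tw)$ tends to $-\infty$ for $w=w_k$ and to $+\infty$ when $L_k(w)>0$.

Moreover $h_k$ is irreducible. In a nontrivial factorization, both leading forms would be multiples of positive powers of $L_k$. The homogeneous part of degree $l-1$ would then be divisible by $L_k$, whereas it does not vanish at $w_k$.

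Let $R=R_0$ or let $R$ be large, and denote by $Z_k(R)$ the zero set of $h_k$ in $U_k(R)$. We claim that every polynomial $p$ vanishing on $Z_k(R)$ is divisible by $h_k$. This is a local form of the sign-changing criterion [2, Section 4.5].

To prove it, note that the closures of $\{h_k>0\}$ and $\{h_k<0\}$ cover the connected set $U_k(R)$, and so meet in it. Thus $h_k$ takes both signs in some ball inside $U_k(R)$. After a rotation, the projection of $Z_k(R)$ to the first $n-1$ coordinates therefore contains an open set. If $h_k$ did not divide $p$, Gauss's lemma would give polynomials $a,b$ such that $ah_k+bp$ is a nonzero polynomial in those coordinates alone. It would vanish on an open set, which is impossible.

Let $W=\{p\in\Pi_l:p(x_0)=0\}$, with the Euclidean norm of coefficients, and let $d=\dim\Pi_l$. By the claim, no nonzero element of $W$ vanishes on $Z_k(R)$. Consequently

$$\lambda(R)=\frac12\min_{1\le k\le N}\ \sup_{z_1,\dots,z_d\in Z_k(R)}\ \min_{p\in W,\ \|p\|=1}\ \sum_{i=1}^dp(z_i)^2>0.$$

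This function is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line grows at most polynomially [2, Section 2.6]. Applied to $1/\lambda$, this gives $\lambda(R)\ge R^{-A}$ for some $A$ and all large $R$.

Now we define the measure. Choose $z_{k,i}\in Z_k(R)$ with $\sum_ip(z_{k,i})^2\ge\lambda(R)\|p\|^2$ for $p\in W$. Let $\rho_X$ be proportional to

$$\sum_{j=0}^N\delta_{x_j}+T\sum_{k=1}^N\sum_{i=1}^d\delta_{z_{k,i}},\tag{4.2}$$

and let $f_\rho$ equal $1$ at $x_0$ and $0$ at the other atoms. If $\psi$ has compact support, take $R=R_0$ and let $T\to\infty$. Otherwise let $R\to\infty$ with $T=R/(\lambda(R)\psi(R))$. In both cases

$$T\lambda(R)\psi(R)\to\infty,\qquad T\psi(R+2\eta)R^{2l}\to0.\tag{4.3}$$

Fix $k\ge1$. Let $J$ be the functional in (1.1) with center $x_k$ and measure (4.2). Write its minimizer as $ch_k+p$ with $p\in W$. Since $J(ch_k+p)\le J(0)\le1$, the number $c$ stays bounded, and $p\to0$ by (4.1) and (4.3). Hence

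$$J(ch_k+p)\ge J_0(c)-o(1),\qquad J_0(c)=\phi(x_k-x_0)(c-1)^2+\phi(0)c^2.$$

The minimizer of $J_0$ is $c^*=\phi(x_k-x_0)/(\phi(x_k-x_0)+\phi(0))\ge c_q/2$. By (4.1) and (4.3), $J(c^*h_k)=J_0(c^*)+o(1)$. It follows that $c\to c^*$, and so $f_{\mathcal H}(x_k)\to c^*$. For suitable $R$ and $T$ we thus have $f_{\mathcal H}(x_k)>c_q/3$ for all $k\ge1$, which gives (1.3).

It remains to smooth this example. The Gram matrix at each $x_k$ is nonsingular, since only the zero element of $\Pi_l$ vanishes at $x_0,z_{k,1},\dots,z_{k,d}$. Extend $f_\rho$ smoothly, and approximate $\rho_X$ weakly by smooth positive densities on a cube containing the atoms. The normal equations converge uniformly in the center. Hence $f_{\mathcal H}$ converges uniformly near each $x_k$ to a continuous function, and the strict inequality (1.3) persists. $\square$

## 5. Deriving the Mercer condition

Until the proof of Theorem 1 is complete, assume that $\kappa=\sup_d\kappa_\phi(d)$ is finite. Taking $\mathcal H=\{0\}$ shows that $\kappa\ge1$, and Theorem 2 shows that $\phi>0$. Multiplying $\phi$ by a positive constant changes neither $f_{\mathcal H}$ nor $g_u$. We therefore normalize $\phi(0)=1$; the bound $\phi\le1$ will not be used.

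For a finite real matrix $A$, let

$$\gamma(A)=\min\Big\{\max_i|a_i|\,\max_j|b_j|:\ A_{ij}=\langle a_i,b_j\rangle\Big\},$$

where the vectors lie in a Euclidean space. This is a norm which dominates $\max|A_{ij}|$, with equality when there is only one nonzero row. It is unchanged when rows or columns are repeated, and it is submultiplicative for the entrywise product $\circ$.

We use Grothendieck's description of Schur multipliers [15, Theorem 5.1]; see also [10] for real matrices. It states that $\gamma(A)$ is the maximum of the operator norm $\|A\circ U\|$ over $\|U\|\le1$. By convexity, for square $A$,

$$\gamma(A)=\max\{\|A\circ U\|:\ U\text{ orthogonal}\}.\tag{5.1}$$

We wish to test MLS with the extremal $U$ in (5.1). The obstacle is that the points at which the error is measured themselves enter the fits, through the values of $\phi$ near the origin. The next lemma controls their effect.

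**Lemma 3.** *Let $\varepsilon(r)$ be the supremum of $\gamma\big([\phi(x_i-x_j)-1]\big)$ over all finite families $\{x_i\}\subset B_r$. Then $\varepsilon(r)\to0$ as $r\to0$.*

**Proof.** We first show that, near the origin, $\phi$ is a quotient of positive definite functions. Let $\xi_1,\xi_2,\dots$ be dense in $\mathbb R^n$ and nonzero, with $\xi_i\ne\pm\xi_j$ for $i\ne j$. Let $p_N$ minimize $\int\phi p^2\,du$ among the functions

$$p(u)=1+\sum_{j=1}^Nc_j\cos(\xi_j\cdot u),\qquad c_j\ge0.$$

At the minimum,

$$\int_{\mathbb R^n}\phi(u)p_N(u)\cos(\xi_j\cdot u)\,du\ge0\qquad(j\le N),\tag{5.2}$$

with equality when $c_j>0$. Let $\mathcal H$ be spanned by $\cos(\xi_j\cdot u)$ and $\sin(\xi_j\cdot u)$ for the indices with $c_j>0$. Since $\phi p_N$ is even, $p_N$ is orthogonal to $\mathcal H$ in $L^2(\phi\,du)$. So $1-p_N$ is the projection of $1$ onto $\mathcal H$.

Take $f_\rho=1$ and let $\rho_X$ be uniform on $X=[-L,L]^n$. The space $\mathcal H$ is translation invariant, so $f_{\mathcal H,1,x}(x+\cdot)$ minimizes $\int_{X-x}\phi\,(1-h)^2du$ over $h\in\mathcal H$. As $L\to\infty$, this minimizer tends to $1-p_N$, uniformly over the points $x$ at distance at least $\sqrt L$ from the boundary. The measure of this set of points tends to $1$. Definition 2 therefore gives $p_N(0)\le\kappa$.

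The measures $\sum_jc_j\delta_{\xi_j}$ thus have bounded mass. A subsequence converges against $C_0(\mathbb R^n)$ to a finite positive measure $\mu$. The function $p(u)=1+\int\cos(\xi\cdot u)\,d\mu(\xi)$ is continuous and positive definite, with $p(0)\ge1$. By Fubini's theorem and the Riemann–Lebesgue lemma, (5.2) passes to the limit. So the continuous integrable function $q=\phi p$ has a nonnegative Fourier transform, and is positive definite as well. Dividing by $p(0)$, we may assume $p(0)=q(0)=1$.

Write $p(x-x')=\langle a_x,a_{x'}\rangle$ with unit vectors $a_x$ depending continuously on $x$. Then

$$p(x-x')-1=\langle a_x-a_0,a_{x'}\rangle+\langle a_0,a_{x'}-a_0\rangle.$$

Hence $\gamma([p(x_i-x_j)-1])\le2\sup_{x\in B_r}|a_x-a_0|$, which tends to $0$ with $r$. The same holds for $q$. The lemma follows from submultiplicativity and the identity $\phi-1=(q-p)\sum_{k\ge0}(1-p)^k$, valid near the origin. $\square$

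Fix $r>0$ with $\varepsilon=\varepsilon(r)\le1/(24\kappa+3)$. In particular $|\phi-1|\le\varepsilon$ on $B_r$.

**Lemma 4.** *For any finite families $x_i\in B_r$, $u_j\in\mathbb R^n$ and $t_j\ge0$, the matrix $R_{ij}=\big(1+t_j\phi(x_i-u_j)\big)^{-1}$ satisfies $\gamma(R)\le8\kappa$.*

**Proof.** We use induction on the number of rows, the case of one row being clear. Adding a row increases $\gamma$ by at most $1$. By the induction hypothesis, $S=\gamma(R)\le8\kappa+1$, and so $S\varepsilon\le1/3$.

Repeat rows or columns to make $R$ a square matrix. By (5.1), there are an orthogonal matrix $U$ and a unit vector $y$ with $|(R\circ U)y|=S$. Consider the finite model with nodes

$$(x_j,U^T\mathbf e_j,0),\qquad(0,\mathbf e_j,y_j),\qquad(u_j,\sqrt{2t_j}\,\mathbf e_j,0).$$

Put $R_i=\operatorname{diag}_j(R_{ij})$ and $A_i=\operatorname{diag}_j(\phi(x_i-x_j)-1)$. Then

$$G(x_i)=2(R_i^{-1}+E_i),\qquad E_i=\tfrac12U^TA_iU+\tfrac12\big(\phi(x_i)-1\big)I.$$

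Since $\|R_iE_i\|\le\varepsilon<1$, this matrix is invertible. The fitted value at the $i$th node of the first group is

$$\mathbf e_i^TU\theta(x_i)=\frac{\phi(x_i)}2\sum_{p\ge0}(-1)^pz_i^{(p)},\qquad z_i^{(p)}=\mathbf e_i^TU(R_iE_i)^pR_iy.$$

Here $z^{(0)}=(R\circ U)y$ has length $S$.

Expanding $E_i$ writes $z^{(p)}$ as an average of $2^p$ terms. Lemma 2 applies to each of them, with counting measure, parameter $s=i$, and contractions $I,U,U^T$. Each term has $p+1$ multipliers of size $S$ and $p$ multipliers of size $\varepsilon$. Evaluating the majorant at the $i$th coordinate gives $|z^{(p)}|\le S^{p+1}\varepsilon^p\le3^{-p}S$.

Thus $\big|\sum_p(-1)^pz^{(p)}\big|\ge S/2$. As $\phi(x_i)\ge1/2$, Lemma 1 gives $S/8\le\kappa$. $\square$

We shall use Aronszajn's criterion [1]: a function $F$ lies in the closed unit ball of $\mathcal H_K$ if and only if the kernel $K(s,s')-F(s)F(s')$ is positive semidefinite. We write this as $F\otimes F\preceq K$. It does not require $K$ to be continuous.

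**Proof of Theorem 1.** Theorem 4 shows that (ii) implies (iii), and (1.2) shows that (iii) implies (i). Assume (i), and consider the translation invariant family

$$\mathcal F=\big\{\big(1+t\phi(u+\cdot)\big)^{-1}:\ t\ge0,\ u\in\mathbb R^n\big\}.$$

First we find a bounded kernel for $\mathcal F$. Given finitely many points of $B_r$ and members of $\mathcal F$, Lemma 4 gives $F(x)=\langle a_x,b_F\rangle$ with $|a_x|\le8\kappa$ and $|b_F|\le1$. On these points, the kernel $\langle a_x,a_{x'}\rangle$ dominates each $F\otimes F$. By Tychonoff's theorem there is a symmetric kernel $K^0$ on $B_r$ with $|K^0|\le64\kappa^2$ and $F\otimes F\preceq K^0$ for all $F\in\mathcal F$.

Next we make the kernel continuous. Let $K^1$ be the reproducing kernel of the closed span, in $\mathcal H_{K^0}$, of the members of $\mathcal F$ with rational parameters. This space is separable. It consists of continuous functions, because norm convergence in it implies uniform convergence. Hence $x\mapsto K^1_x$ is bounded and weakly continuous, and so measurable. Taking pointwise limits, we still have $F\otimes F\preceq K^1$ for all $F\in\mathcal F$. Define

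$$K^2(s,s')=\frac1{|B_{r/2}|}\int_{B_{r/2}}\langle K^1_{s+w},K^1_{s'+w}\rangle_{K^1}\,dw,\qquad s,s'\in B_{r/2}.$$

Translation is continuous in $L^2$ with values in a Hilbert space, so $K^2$ is a Mercer kernel. For $F\in\mathcal F$ we have $F(\cdot-w)\in\mathcal F$, so $K^1(s+w,s'+w)-F(s)F(s')$ is positive semidefinite for every $w\in B_{r/2}$. Averaging over $w$ gives $\|F\|_{K^2}\le1$.

Finally we recover $g_u$. The function $F_u=(1+g_u)^{-1}$ belongs to $\mathcal F$, and $F_u(0)=1/2$. With $a(s)=2(K_0^2-K_s^2)$, we have $1-2F_u(s)=\langle a(s),F_u\rangle$. On a small ball where $\|a(s)\|\le1/4$,

$$g_u(s)=1+2\sum_{p\ge1}\langle a(s),F_u\rangle^p=\Big\langle\bigoplus_{p\ge0}2^pa(s)^{\otimes p},\ 1\oplus\bigoplus_{p\ge1}2^{1-p}F_u^{\otimes p}\Big\rangle.$$

The second vector has norm at most $2$. Therefore $\|g_u\|_K\le1$ for the Mercer kernel $K(s,s')=4\big(1-4\langle a(s),a(s')\rangle\big)^{-1}$. This proves (ii). $\square$

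For weights with regular tails, the criterion becomes a condition on the Fourier transform $\hat\phi$.

**Proposition 2.** *If $\sup_d\kappa_\phi(d)<\infty$, then $\hat\phi\in L^1(\mathbb R^n)$. The converse holds if $\phi>0$ and, outside some ball, $\phi$ is of class $C^k$ with $k=\lfloor n/2\rfloor+1$ and $|D^\alpha\phi|\le C\phi$ for $|\alpha|\le k$.*

**Proof.** The Mercer condition gives $\phi(x)=\langle K_s,\phi(x-s)g_{x-s}\rangle_K$ for $s\in B_r$. Average over $s$ and expand in an orthonormal basis. This writes $\phi=\sum_ia_i*b_i$ with $\sum_i\|a_i\|_{L^2}^2$ and $\sum_i\|b_i\|_{L^2}^2$ finite. Plancherel's theorem gives $\hat\phi\in L^1$.

Conversely, for large $|u|$ the derivative bounds show that the $g_u$ are bounded in the Sobolev space $H^k(B_1)$. Its reproducing kernel is continuous because $k>n/2$. For the remaining $u$, the value $\phi(u)$ is bounded below. By Fourier inversion, these $g_u$ are bounded in the space with kernel $\int|\hat\phi(\xi)|\cos(\xi\cdot(s-s'))\,d\xi$. A multiple of the sum of the two kernels satisfies Definition 3. $\square$

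**Example 1.** Let $\phi(u)=e^{-|u|^\beta}$. For $0<\beta\le1$ this function is positive definite, so $\hat\phi\in L^1$, and it satisfies the derivative bounds of Proposition 2. Hence $\kappa_\phi(d)$ is bounded. For $\beta>1$, Theorem 2 shows that $\kappa_\phi(d)$ has exact order $\sqrt d$.

**Example 2.** Let $\beta>n$. By Proposition 2, the weight $(1+|u|^2)^{-\beta/2}$ has a bounded loss factor for every $n$. Now consider the Lipschitz weight $\phi(u)=\min\{1,|u|^{-\beta}\}$, which is comparable to it.

Up to a smooth function with integrable Fourier transform, $\phi$ equals $\chi(u)(1-|u|^2)_+$, where $\chi\in C_c^\infty$ does not vanish on the unit sphere. Multiplication by a function in $C_c^\infty$ preserves integrability of the Fourier transform. So $\hat\phi\in L^1$ if and only if the same holds for $(1-|u|^2)_+$. The transform of the latter is a constant multiple of $|\xi|^{-n/2-1}J_{n/2+1}(|\xi|)$ [16, Chapter IV], which is integrable exactly when $n<3$. Thus $\kappa_\phi(d)$ is bounded for $n\le2$ and unbounded for $n\ge3$.

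## 6. Estimating the total error and discussion

Theorem 4 holds for every marginal distribution, and in particular for an empirical one. It can therefore be combined with the leave-one-out argument developed for global least squares in [6,14]. Let $\pi_M$ denote truncation to $[-M,M]$.

**Theorem 5.** *Assume the Mercer condition with (3.1). If $\dim\mathcal H=d$ and $X$ is partitioned into $\mathcal N$ Borel sets of diameter at most $\sigma$, then*

$$\mathbb E\,\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le\frac{32}{c_q|B_r|}\,\mathcal D(\sigma)+\frac{40M^2d\,\mathcal N}{c_q(m+1)}.$$

*Conversely, if $\limsup_{m\to\infty}\mathbb E\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le C\,\mathcal D(\sigma)$ always holds with $C$ depending only on $\phi$, then $\phi$ satisfies the Mercer condition.*

**Proof.** Draw $m+1$ observations and put $\phi_{ij}=\phi((x_i-x_j)/\sigma)$. Since $\phi_{ii}>0$, there is $k_i\in\mathcal H$ with $h(x_i)=\sum_j\phi_{ij}k_i(x_j)h(x_j)$ for all $h\in\mathcal H$. Put

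$$\ell_i=k_i(x_i)=\sum_j\phi_{ij}k_i(x_j)^2=\sup\Big\{h(x_i)^2:\ h\in\mathcal H,\ \sum_j\phi_{ij}h(x_j)^2\le1\Big\}.$$

Applying (3.2) to the counting measure of the sample in each set of the partition gives $\sum_i\ell_i\le d\mathcal N/c_q$. Also $\tau_i=\phi(0)\ell_i\le\min\{1,\ell_i\}$.

The MLS value at $x_i$ computed from all observations is $\hat y_i=\sum_j\phi_{ij}k_i(x_j)y_j$. Let $\tilde y_i$ be the value computed without the $i$th observation. That fit also solves the full problem when $y_i$ is replaced by $\tilde y_i$. Hence $\tilde y_i=\hat y_i+\tau_i(\tilde y_i-y_i)$.

Use this identity when $\tau_i\le1/2$, and the trivial bound $2M$ otherwise. In both cases

$$|\pi_M\tilde y_i-f_\rho(x_i)|\le2|\hat y_i-f_\rho(x_i)|+4M\tau_i.$$

Given the inputs, $\hat y_i$ has variance at most $M^2\ell_i$. Denote its conditional mean by $\bar y_i$. By exchangeability,

$$\mathbb E\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le\frac1{m+1}\,\mathbb E\sum_i\Big(8\big(\bar y_i-f_\rho(x_i)\big)^2+40M^2\ell_i\Big).$$

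The numbers $\bar y_i$ are the values of (1.1) for the empirical marginal. By Theorem 4, their mean square error is at most $4/(c_q|B_r|)$ times the empirical version of $\mathcal D(\sigma)$. That version has expectation at most $\mathcal D(\sigma)$, since the expectation of a minimum does not exceed the minimum of the expectations. This proves the first assertion.

For the converse, fix $x$ in the support of $\rho_X$. The members of $\mathcal H$ with zero weighted norm in (1.1) vanish at $x$, and almost surely at every sample point of positive weight. Modulo these functions the Gram matrix is nonsingular. The law of large numbers therefore gives $f_{\mathbf z}(x)\to f_{\mathcal H}(x)$ almost surely.

By Fatou's lemma, $\|\pi_Mf_{\mathcal H}-f_\rho\|_\rho^2\le C\mathcal D(\sigma)$. Since $M$ may be any bound for $|y|$, we can let $M\to\infty$ and obtain statement (iii) of Theorem 1. $\square$

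The choice of weight thus decides whether the hypothesis space can be enlarged without enlarging the constant in front of $\mathcal D(\sigma)$. This is a worst-case statement. It does not say that slowly decaying weights are better for a given $\rho$, since they also make $\mathcal D(\sigma)$ less local.

Two questions remain open. We have not determined the growth of $\kappa_\phi(d)$ for weights which fail the Mercer condition but are not covered by the lower bound of Theorem 2, such as the second weight of Example 2 for $n\ge3$. We also do not know the worst loss for the full spaces $\Pi_l$ with a Gaussian or compactly supported weight when $n=1$, where the hypersurfaces used in Theorem 3 are not available.

## References

[1] N. Aronszajn, Theory of reproducing kernels, Trans. Amer. Math. Soc. 68 (1950) 337–404.

[2] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

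[3] M. Bożejko, G. Fendler, Herz–Schur multipliers and completely bounded multipliers of the Fourier algebra of a locally compact group, Boll. Un. Mat. Ital. A (6) 3 (1984) 297–302. (The classical link between translation invariant Schur multipliers and Fourier algebras, on which the averaging steps of Section 5 are modeled.)

[4] S. De Marchi, G. Cappellazzo, Fast-decaying polynomial reproduction, arXiv:2411.14933, 2024.

[5] L. Devroye, T.J. Wagner, Distribution-free consistency results in nonparametric discrimination and regression function estimation, Ann. Statist. 8 (1980) 231–239.

[6] J. Forster, M.K. Warmuth, Relative expected instantaneous loss bounds, J. Comput. System Sci. 64 (2002) 76–102.

[7] Q. Guo, P. Ye, Convergence rate for the moving least-squares learning with dependent sampling, J. Inequal. Appl. 2018 (2018), Paper 200.

[8] T. Hangelbroek, C. Rieger, G.B. Wright, Generalized local polynomial reproductions, arXiv:2410.12973, 2024.

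[9] M. Kohler, Universal consistency of local polynomial kernel regression estimates, Ann. Inst. Statist. Math. 54 (2002) 879–899.

[10] T. Lee, A. Shraibman, R. Špalek, A direct product theorem for discrepancy, in: Proc. 23rd IEEE Conference on Computational Complexity, 2008, pp. 71–80.

[11] D. Levin, The approximation power of moving least-squares, Math. Comp. 67 (1998) 1517–1531.

[12] Y. Lipman, Stable moving least-squares, J. Approx. Theory 161 (2009) 371–384.

[13] D. Mirzaei, Analysis of moving least squares approximation revisited, J. Comput. Appl. Math. 282 (2015) 237–250.

[14] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919, 2021.

[15] G. Pisier, Similarity Problems and Completely Bounded Maps, second ed., Lecture Notes in Math. 1618, Springer, Berlin, 2001.

[16] E.M. Stein, G. Weiss, Introduction to Fourier Analysis on Euclidean Spaces, Princeton University Press, 1971.

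[17] S. Tapiro-Moshe, Y. Aizenbud, B. Sober, Moving least squares without quasi-uniformity: a stochastic approach, arXiv:2601.13782, 2026.

[18] H.-Y. Wang, Concentration estimates for the moving least-square method in learning theory, J. Approx. Theory 163 (2011) 1125–1133.

[19] H.-Y. Wang, D.-H. Xiang, D.-X. Zhou, Moving least-square method in learning theory, J. Approx. Theory 162 (2010) 599–614.

[20] H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.
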